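# Optimal Sample Complexity for Empirical Risk Minimization with Probabilistic Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic grammar is usually fitted by minimizing the log-loss on data that the grammar did not generate. We determine how much data this requires. For a binary grammar with $N$ parameters and derivation lengths of scale $\ell$, empirical risk minimization over a bounded approximation reaches excess risk $\epsilon$ with confidence $1-\delta$ from $O(\ell^2(N+\log(1/\delta))/\epsilon^2)$ unparsed strings. The bound has no further logarithmic factors and does not depend on the number of derivations of a string. We prove a matching lower bound for every parameter estimator, extend both bounds to multinomials of any size, and give a faster rate for the supervised setting.

## 1 Introduction

Probabilistic context-free grammars, probabilistic automata and hidden Markov models all assign probability to a string by summing products of multinomial parameters. Their log-loss is unbounded and, when derivations are hidden, non-convex. Cohen and Smith [3, 4] handled the unboundedness by minimizing empirical risk over classes $\mathcal F_n$ in which every parameter is at least $n^{-p}$. Treating the decay of derivation lengths as fixed, they showed that empirical risks converge uniformly to within $\epsilon$ once $n$ exceeds $N^3/\epsilon^2$ times logarithmic factors. Their unsupervised theorem also needs a "derivational condition," which bounds the number of derivations of every string.

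The closest other result is due to Abe and Warmuth [1]. For probabilistic automata on strings of length $\ell$, they obtain a sample size of $\ell^2N/\epsilon^2$ times logarithmic factors. Dasgupta [6] gives related bounds for Bayesian networks with hidden variables. Sharp rates under the log-loss are known for a single observed multinomial (Mourtada [12]) and a single conditional table (Louati [10]). Leland and Choi [8] give sharp rates for deterministic probabilistic circuits, but for a correctly specified model and under the Hellinger distance or the reverse Kullback–Leibler divergence.

Our main result is the exact order of the unsupervised sample complexity. Suppose that derivations have length at most $\ell$ and multinomials have at most $m$ events. To output parameters whose risk is within $\epsilon$ of the best possible,

$$
\Theta\left(\frac{\ell^2\,(N+\log(1/\delta))}{\epsilon^2}+\frac{\ell\,\log m\,\log(1/\delta)}{\epsilon}\right) \tag{1}
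$$

strings are sufficient and, in the worst case, necessary. Empirical risk minimization attains this bound. Under the assumptions of [3], where $m=2$ and lengths have exponential tails, the first term alone is the answer.

We also improve the uniform convergence theorems of [3] themselves, replacing $N^3$ by $N$ and removing the derivational condition. A logarithmic factor remains there, and we show that it must. Eq. 1 therefore needs a different argument, which we base on a monotone sequence of approximations to each hypothesis.

We fix notation in §2 and §3 and build the approximations in §4. §5 contains the upper and lower bounds. §6 discusses their scope, and §7 concludes.

## 2 Probabilistic Grammars

We use the formalism of [3]. A grammar has $K$ multinomials, and the $k$th has $N_k$ events. Put $N=\sum_kN_k$ and $m=\max_kN_k\ge2$. Let $\Theta$ be the set of parameter vectors, a product of $K$ simplices, and let $u\in\Theta$ be uniform: $u_{k,i}=1/N_k$. A derivation $z$ uses event $(k,i)$ exactly $\psi_{k,i}(z)$ times and has length $|z|=\sum_{k,i}\psi_{k,i}(z)\ge1$.

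An observation $x$ is compatible with a finite nonempty set $D_x$ of derivations. In the unsupervised setting, $x$ is a string and $D_x$ is its set of derivations. In the supervised setting, $x$ is itself a derivation and $D_x=\{x\}$. For any nonnegative weights $v$, normalized or not, define

$$
h_v(x)=\sum_{z\in D_x}\prod_{k,i}v_{k,i}^{\psi_{k,i}(z)},\qquad f_v(x)=-\log h_v(x),\qquad \lambda(x)=\max_{z\in D_x}|z|.
$$

For $\theta\in\Theta$, $h_\theta(x)$ is a probability, so $f_\theta\ge0$.

The distribution $\mathbb P$ of observations need not come from the grammar. We always assume the first condition below, and we say so when we use the stronger second one.

- **Length scale $\ell$:** $\mathbb E[e^{\lambda/\ell}]\le e$.
- **Bounded length:** $\lambda\le\ell$ almost surely.

The first condition gives $\mathbb E\lambda\le\ell$, $\mathbb E\lambda^k\le e\,k!\,\ell^k$ and $\mathbb P(\lambda>s\ell)\le e^{1-s}$.

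It also follows from the assumptions of [3]. In their notation, those assumptions give $\lambda(\mathrm{yield}(z))\le\alpha|z|$ and $\mathbb P(|z|=k)\le Lq^k$. Hence $\mathbb E[q^{-|z|/2}]\le L/(1-\sqrt q)$, and by Jensen's inequality we may take

$$
\ell=\frac{2\alpha}{\log(1/q)}\max\left\{1,\ \log\frac{L}{1-\sqrt q}\right\}. \tag{2}
$$

## 3 The Learning Setting

A learner receives $n$ independent observations and returns some $\hat\theta\in\Theta$. Write $\tilde{\mathbb E}$ for the sample average. The risk, empirical risk and excess risk are

$$
R(v)=\mathbb E f_v,\qquad R_{\mathrm{emp},n}(v)=\tilde{\mathbb E}f_v,\qquad \mathcal E(\theta)=R(\theta)-\inf_{\theta'\in\Theta}R(\theta').
$$

The infimum ranges over all parameters, including those on the boundary of $\Theta$.

Throughout, we let

$$
t=\log(1/\delta)\ge2,\qquad n\ge N+t,\qquad \rho=\sqrt{(N+t)/n}.
$$

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Inequalities between vectors are coordinatewise. We write $y_+=\max(y,0)$, $y_-=(-y)_+$ and $\|Y\|_4=(\mathbb EY^4)^{1/4}$.

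## 4 Monotone Approximations

For $0<\gamma\le1/2$, let

$$
\Theta_\gamma=\{\theta\in\Theta:\theta\ge\gamma u\},\qquad J=\log_2(1/\gamma).
$$

This is a bounded approximation in the sense of [1, 6]. For binary grammars, the class $\mathcal F_n$ of [3] is $\{f_\theta:\theta\in\Theta_\gamma\}$ with $\gamma=2n^{-p}$.

Every monomial of $h_v(x)$ has degree at most $\lambda(x)$. So for $s\ge0$,

$$
v\le e^sw\quad\Longrightarrow\quad f_w\le f_v+s\lambda, \tag{3}
$$

regardless of the size of $D_x$. On $\Theta_\gamma$ we have $0\le f_\theta\le\lambda\log(m/\gamma)$. Together with Eq. 3, this shows that $R$ is finite and continuous on strictly positive weights. Fix a minimizer $\theta^*$ of $R$ over $\Theta_\gamma$, and put $\Delta(\theta)=R(\theta)-R(\theta^*)$.

**Lemma 4.1.**

*(a) $\mathcal E(\theta^*)\le2\gamma\ell$.*

*(b) Suppose that $v\ge\gamma u$ and $\sum_iv_{k,i}\le1+\beta$ for every $k$, where $\beta\ge0$. Then some $\theta'\in\Theta_\gamma$ satisfies $f_{\theta'}\le f_v+\lambda\log(1+2\beta)$. In particular, $R(v)\ge R(\theta^*)-2\beta\ell$.*

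*Proof.* For (a), compare any $\theta\in\Theta$ with $(1-\gamma)\theta+\gamma u\in\Theta_\gamma$, using Eq. 3 and $-\log(1-\gamma)\le2\gamma$.

For (b), the vector $\gamma u+(v-\gamma u)/(1+2\beta)$ sums to at most 1 in each multinomial, because $\gamma\le1/2$. Increase its coordinates to obtain $\theta'\in\Theta_\gamma$. Then $v\le(1+2\beta)\theta'$, and Eq. 3 applies. $\square$

### 4.1 Constructing Monotone Approximations for Probabilistic Grammars

We round parameters upward and do not renormalize. For every integer $j$, positive or negative, define $v^j=v^j(\theta)$ by

$$
v^j_{k,i}=\frac{2^{-j}}{N_k}\left(\lfloor2^jN_k\theta_{k,i}\rfloor+1\right),
$$

and let $g_j=f_{v^j}-f_{v^{j-1}}$.

One-sided approximation of likelihoods is an established device. It appears in [1], in upper bracketing [15] and in ratio covers [5]. The count below is the familiar one for covering an $\ell_1$ ball by cubes [13]. What we exploit is that each increment $g_j$ is nonnegative, and has small mean when $\theta$ is nearly optimal.

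**Proposition 4.2.** *Let $\theta\in\Theta_\gamma$. Put $\omega_j=\min(1,2^{J-j})$ and $H_j=N(|j|+2)\min(1,2^j)$.*

*(a) $\max(\theta,2^{-j}u)\le v^j\le\theta+2^{-j}u$, and $0\le f_\theta-f_{v^j}\le2^{J-j}\lambda$.*

*(b) As $\theta$ varies, the pair $(v^j,v^{j-1})$ takes at most $e^{H_j}$ values.*

*(c) $0\le g_j\le\omega_j\lambda$.*

*(d) For $j\ge1$, $\ \mathbb Eg_j^2\le j\omega_j\ell\,\Delta(\theta)+C\ell^2e^{-j/2}$.*

*Proof.* (a) The first claim is immediate. It gives $\theta\le v^j\le(1+2^{-j}/\gamma)\theta$, and Eq. 3 gives the second.

(b) Since $\lfloor y/2\rfloor=\lfloor\lfloor y\rfloor/2\rfloor$, the vector $v^j$ determines $v^{j-1}$. The $N$ nonnegative integers $\lfloor2^jN_k\theta_{k,i}\rfloor$ sum to at most $2^jN$. The logarithm of the number of choices is therefore at most

$$
\log\binom{N+\lfloor2^jN\rfloor}{N}\le N\log(1+2^j)+2^jN\log(1+2^{-j})\le H_j.
$$

(c) Each coordinate of $v^{j-1}-v^j$ is $0$ or $2^{-j}/N_k$. Also $v^j\ge\max(\gamma,2^{-j})u$. Hence $v^j\le v^{j-1}\le(1+\omega_j)v^j$, and Eq. 3 applies.

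(d) By (a) and Lemma 4.1(b),

$$
\mathbb Eg_j\le R(\theta)-R(v^{j-1})\le\Delta(\theta)+2^{2-j}\ell.
$$

By (c), $\mathbb Eg_j^2\le j\omega_j\ell\,\mathbb Eg_j+\mathbb E[\lambda^2I(\lambda>j\ell)]$. The last term is at most $C\ell^2e^{-j/2}$ by Cauchy–Schwarz, and $j2^{-j}\le Ce^{-j/2}$. $\square$

### 4.2 Near-Minimizers of the Risk

The risk can have many distant minimizers. Nevertheless, no hypothesis can greatly outperform a near-minimizer on a set of substantial probability. Li [9] proves a statement of this kind for convex classes of densities, by mixing densities. Our class of densities is not convex, so we mix parameters.

**Proposition 4.3.** *For $\theta,\theta'\in\Theta_\gamma$ and $s\ge1$,*

$$
\mathbb E(f_\theta-f_{\theta'}-s\lambda)_+\le\Delta(\theta)+2\ell e^{-s}.
$$

*Proof.* Let $\xi=(1-e^{-s})\theta+e^{-s}\theta'\in\Theta_\gamma$. Eq. 3 gives both $f_\xi\le f_\theta+2e^{-s}\lambda$ and $f_\xi\le f_{\theta'}+s\lambda$. Therefore

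$$
f_\xi\le f_\theta+2e^{-s}\lambda-(f_\theta-f_{\theta'}-s\lambda)_+.
$$

Take expectations and use $R(\xi)\ge R(\theta^*)$. $\square$

**Utility Lemma 4.4.** *If $Y\ge0$ and $\mathbb E(Y-s\lambda)_+\le3\ell e^{-s}$ for all $s\ge1$, then $\|Y\|_4\le C\ell$.*

*Proof.* For integers $s\ge1$, let $Z_s=\min\{\lambda,(Y-s\lambda)_+\}$, so that $Y\le\lambda+\sum_sZ_s$. By Cauchy–Schwarz,

$$
\mathbb EZ_s^4\le(\mathbb EZ_s)^{1/2}(\mathbb E\lambda^7)^{1/2}\le C\ell^4e^{-s/2}.
$$

Now sum the norms. $\square$

## 5 Sample Complexity Results

We use two standard deviation bounds. The first is the lower-tail inequality for nonnegative variables (see [11]), and the second is a form of Bernstein's inequality.

**Lemma 5.1.** *Fix a function $Y$ and $y>0$. Each of the following holds with probability at least $1-e^{-y}$.*

*(a) If $Y\ge0$, then $(\mathbb E-\tilde{\mathbb E})Y\le\sqrt{2y\,\mathbb EY^2/n}$.*

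*(b) If $|Y|\le B\lambda$, then $(\tilde{\mathbb E}-\mathbb E)Y\le2\|Y\|_4\sqrt{y/n}+2B\ell y/n$.*

*Proof.* Use $e^x\le1+x+x^2e^{x_+}/2$. In case (a) it gives $\log\mathbb Ee^{-s(Y-\mathbb EY)}\le s^2\mathbb EY^2/2$ for $s\ge0$. In case (b), for $0\le s\le1/(2B\ell)$, it gives

$$
\log\mathbb Ee^{s(Y-\mathbb EY)}\le\tfrac12s^2\,\mathbb E[Y^2e^{\lambda/(2\ell)}]\le s^2\|Y\|_4^2.
$$

Apply Chernoff's bound and optimize over $s$. $\square$

Ordinary chaining with Eq. 3 already strengthens Theorems 5.3 and 5.7 of [3].

**Theorem 5.2.** *In both settings, with probability at least $1-\delta$,*

$$
\sup_{\theta\in\Theta_\gamma}|R_{\mathrm{emp},n}(\theta)-R(\theta)|\le C\ell\rho\log(m/\gamma).
$$

*In particular, for the classes of [3], the deviation is at most $\epsilon$ once $n\ge C\ell^2p^2(N+t)\log^2n/\epsilon^2$.*

*Proof.* Let $B=\log(m/\gamma)$, so that $-\log\theta\in[0,B]^N$. Put $w^0=u$. For $j\ge1$, define $w^j$ by rounding each coordinate of $-\log\theta$ down to a multiple of $2^{-j}B$ and taking the result as $-\log w^j$.

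By Eq. 3, $f_\theta=\sum_{j\ge0}Y_j$, where $Y_0=f_u$, $Y_j=f_{w^j}-f_{w^{j-1}}$ and $|Y_j|\le2^{1-j}B\lambda$. Since $w^j$ determines $w^{j-1}$, there are at most $(2^j+1)^N$ possible functions $Y_j$.

Apply Lemma 5.1(b) to each of them and to its negative, with $y=N\log(2^j+1)+j+t+2$. The failure probabilities sum to less than $\delta$. The deviations sum to at most

$$
C\ell B\sum_{j\ge0}2^{-j}\left(\sqrt{j+1}\,\rho+(j+1)\rho^2\right)\le C\ell B\rho.\qquad\square
$$

### 5.1 Supervised Case

With observed derivations, the excess risk can be made to decay like $1/n$. Put $\bar\ell=\ell$ under bounded length, and $\bar\ell=2\ell\log n$ otherwise. Given $z_1,\dots,z_n$, define

$$
S_{k,i}=\frac1{\bar\ell}\sum_{l=1}^n\psi_{k,i}(z_l)\,I(|z_l|\le\bar\ell),\qquad
\hat\theta_{k,i}=\frac{S_{k,i}+\beta}{\sum_{i'}(S_{k,i'}+\beta)},\qquad\beta=1+\frac tN. \tag{4}
$$

This minimizes a penalized empirical risk. The confidence-dependent smoothing is due to Mourtada [12], who proved the next theorem for one draw from one multinomial. The reduction from conditional to joint counts is as in [10]. Here the counts within a derivation may be arbitrarily dependent.

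**Theorem 5.3.** *With probability at least $1-\delta$, the estimator in Eq. 4 satisfies*

$$
\mathcal E(\hat\theta)\le C\,\bar\ell\,\frac{N+t\log N}{n}.
$$

Index the events by $j=1,\dots,N$. Let $\mu_j=\mathbb ES_j$ and $U_j=(\sqrt{S_j}-\sqrt{\mu_j})^2$. Let $U_{(1)}\ge\dots\ge U_{(N)}$ be the sorted values, and let $\Sigma_k=\sum_{i\le k}U_{(i)}$.

**Lemma 5.4.** *With probability at least $1-\delta$, $\ \Sigma_k\le2k\log(50N/k)+2t$ for all $k\le N$.*

*Proof.* Each derivation contributes to $S$ a nonnegative vector $X$ with $\sum_jX_j\le1$. By convexity, $e^{\langle s,X\rangle}\le1+\sum_jX_j(e^{s_j}-1)$. So for all $s\in\mathbb R^N$,

$$
\mathbb E\exp\sum_j\left(s_jS_j-\mu_j(e^{s_j}-1)\right)\le1. \tag{5}
$$

Coordinates with $\mu_j=0$ have $U_j=0$ and can be ignored. Fix a set $A$ of coordinates, integers $\nu_j\ge0$ and signs $\sigma_j$. Consider the event that $\sigma_j(\sqrt{S_j}-\sqrt{\mu_j})\ge\sqrt{\nu_j}$ for all $j\in A$.

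If this event is nonempty, define $b_j\ge0$ by $\sqrt{b_j}=\sqrt{\mu_j}+\sigma_j\sqrt{\nu_j}$. Take $e^{s_j}=\sqrt{b_j/\mu_j}$ on $A$ and $s_j=0$ elsewhere, letting $s_j\to-\infty$ if $b_j=0$. On the event, for $j\in A$,

$$
s_jS_j-\mu_j(e^{s_j}-1)\ge b_j(1-e^{-s_j})-\mu_j(e^{s_j}-1)=\nu_j.
$$

By Eq. 5, the event has probability at most $\exp(-\sum_A\nu_j)$. Summing over the signs and the possible values $\nu_j=\lfloor U_j\rfloor$ gives

$$
\mathbb E\exp\Big(\tfrac12\sum_{j\in A}U_j\Big)\le\left(\frac{2\sqrt e}{1-e^{-1/2}}\right)^{|A|}\le9^{|A|}.
$$

There are at most $(eN/k)^k$ sets of size $k$. By Markov's inequality, the claim fails at $k$ with probability at most $(9e/50)^k\delta\le2^{-k}\delta$. $\square$

*Proof of Theorem 5.3.* Every coordinate of $\hat\theta$ is at least $1/(2n)$. Derivations longer than $\bar\ell$ do not occur under bounded length. Otherwise, by Cauchy–Schwarz, they contribute at most $C\ell\log(2n)/n\le C\bar\ell/n$ to $R(\hat\theta)$. Their contribution to the risk of a competitor $\theta$ is nonnegative.

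The remaining derivations contribute $(\bar\ell/n)\sum_j\mu_j\log(\theta_j/\hat\theta_j)$ to $R(\hat\theta)-R(\theta)$. Write $\mathrm{kl}(a,b)=a\log(a/b)-a+b\ge0$. Within one multinomial, the maximum of the sum over $\theta$ equals

$$
\sum_j\mathrm{kl}(\mu_j,S_j+\beta)-\mathrm{kl}\Big(\sum_j\mu_j,\sum_j(S_j+\beta)\Big).
$$

It therefore suffices to show that $\sum_{j=1}^N\mathrm{kl}(\mu_j,S_j+\beta)\le C(N+t\log N)$.

Let $b=S_j+\beta$. If $\mu_j\le4b$, then

$$
\mathrm{kl}(\mu_j,b)\le(\mu_j-b)^2/b\le9(\sqrt{\mu_j}-\sqrt b)^2\le18(U_j+\beta).
$$

If $\mu_j>4b$, then $\mu_j\le4U_j$, and $\mathrm{kl}(\mu_j,b)\le4U_j\log(4U_j/\beta)$. In both cases,

$$
\mathrm{kl}(\mu_j,b)\le18\beta+18U_j\log(e+4U_j/\beta).
$$

On the event of Lemma 5.4, $U_{(k)}/\beta\le\Sigma_k/(k\beta)\le CN/k$. Hence $\log(e+4U_{(k)}/\beta)\le C+\sum_{i=k}^N1/i$. Exchanging the order of summation gives

$$
\sum_j\mathrm{kl}(\mu_j,S_j+\beta)\le C\Big(N\beta+\Sigma_N+\sum_{i=1}^N\frac{\Sigma_i}{i}\Big)\le C(N+t\log N),
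$$

since $\sum_{i\le N}\log(50N/i)\le CN$. $\square$

### 5.2 Unsupervised Case

We turn to the main theorem. Put $\ell_*=\ell$ under bounded length, and $\ell_*=\ell\log(en/t)$ otherwise. Using $y_+\le e^y$ in the second case, we have in both cases

$$
\mathbb E(\lambda-\ell_*)_+\le\ell t/n. \tag{6}
$$

**Theorem 5.5.** *Fix $0<\gamma\le1/2$. With probability at least $1-\delta$, every $\theta\in\Theta_\gamma$ satisfies*

$$
\mathcal E(\theta)\le2\Big(R_{\mathrm{emp},n}(\theta)-\min_{\Theta_\gamma}R_{\mathrm{emp},n}\Big)+C\Big(\ell\rho+\ell\gamma+\ell J^4\rho^2+\frac{\ell_*t\log m}{n}\Big). \tag{7}
$$

*In particular, for $\gamma=\rho/2$, every empirical risk minimizer $\hat\theta$ over $\Theta_\gamma$ satisfies*

$$
\mathcal E(\hat\theta)\le C\left(\ell\sqrt{\frac{N+t}{n}}+\frac{\ell_*\,t\log m}{n}\right). \tag{8}
$$

*For $m=2$, the second term of Eq. 8 can be omitted.*

*Proof.* Let $a\ge0$ be the least integer with $2^{-a/2}N\le t$. Then

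$$
H_{-a}\le3t\qquad\text{and}\qquad(a+1)^3t\le C(N+t). \tag{9}
$$

The second inequality holds because $t<2^{-(a-1)/2}N$ when $a\ge1$.

For $\theta\in\Theta_\gamma$, write $v=v^{-a}(\theta)$ and $G=f_v-f_{\theta^*}$. By Proposition 4.2(a),

$$
f_\theta-f_{\theta^*}=G+\sum_{j>-a}g_j,
$$

with convergence both pointwise and in mean. We bound $\mathbb E-\tilde{\mathbb E}$ on each part.

*Step 1: the increments.* Apply Lemma 5.1(a) to every possible $g_j$, with $y_j=H_j+|j|+t+2$. By Proposition 4.2(b), the total failure probability is below $\delta/2$.

For $-a<j\le0$ we have $\mathbb Eg_j^2\le C\ell^2$. By Eq. 9, these levels contribute at most

$$
\frac{C\ell}{\sqrt n}\left(\sqrt N+a\sqrt{a+t+2}\right)\le C\ell\rho.
$$

For $j\ge1$ we have $y_j\le Cj(N+t)$. By Proposition 4.2(d), these levels contribute at most

$$
C\rho\sum_{j\ge1}\left(j\sqrt{\omega_j\ell\Delta(\theta)}+\ell\sqrt j\,e^{-j/4}\right)\le C\rho\left(J^2\sqrt{\ell\Delta(\theta)}+\ell\right).
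$$

*Step 2: the positive part of $G$.* There are at most $e^{3t}$ values of $v$. In this step and the next, we apply Lemma 5.1 with $y=6t$ to three functions for each value. The total failure probability is at most $3e^{-3t}<\delta/2$.

Fix $v$, and let $\Delta_v$ be the infimum of $\Delta(\theta)$ over those $\theta\in\Theta_\gamma$ with $v^{-a}(\theta)=v$. Each such $\theta$ has $f_v\le f_\theta$, so Proposition 4.3 gives

$$
\mathbb E(G-s\lambda)_+\le\Delta_v+2\ell e^{-s}\qquad(s\ge1). \tag{10}
$$

Also $v\ge u\ge\theta^*/m$, so $G\le\lambda\log m$.

Let $s_v=\max\{1,\log(\ell/\Delta_v)\}$, which may be infinite. Split $G_+=Y+Z$, where

$$
Y=\min(G_+,s_v\lambda),\qquad Z=(G-s_v\lambda)_+.
$$

For $1\le s<s_v$, Eq. 10 gives $\mathbb E(Y-s\lambda)_+\le3\ell e^{-s}$. For $s\ge s_v$, this expectation is zero. Utility Lemma 4.4 and Lemma 5.1(a) now give

$$
(\mathbb E-\tilde{\mathbb E})Y\le C\ell\sqrt{t/n}.
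$$

Eq. 10 also gives $\mathbb EZ\le3\Delta_v$. Let $Z'=\min(Z,\ell_*\log m)$. Then $\mathbb EZ'^2\le3\Delta_v\ell_*\log m$, and by Eq. 6, $\mathbb E(Z-Z')\le\ell t\log m/n$. Applying Lemma 5.1(a) to $Z'\le Z$ yields

$$
(\mathbb E-\tilde{\mathbb E})Z\le C\sqrt{\Delta_v\,\frac{\ell_*t\log m}{n}}+\frac{\ell t\log m}{n}.
$$

*Step 3: the negative part of $G$.* Lemma 4.1(b), with $\beta=2^a$, gives $\theta'\in\Theta_\gamma$ with $f_{\theta'}\le f_v+(a+2)\lambda$. Thus

$$
G_-\le(a+2)\lambda+(f_{\theta^*}-f_{\theta'})_+\le\big(a+2+\log(m/\gamma)\big)\lambda.
$$

Since $\Delta(\theta^*)=0$, Proposition 4.3 and Utility Lemma 4.4 give $\|(f_{\theta^*}-f_{\theta'})_+\|_4\le C\ell$. Hence $\|G_-\|_4\le C(a+1)\ell$. By Lemma 5.1(b) and Eq. 9,

$$
(\tilde{\mathbb E}-\mathbb E)G_-\le C\ell\left(\rho+(J+\log m)\frac tn\right).
$$

*Step 4: combining the bounds.* Put $W=\ell J^4\rho^2+\ell_*t\log m/n$, and recall that $\Delta_v\le\Delta(\theta)$. With probability at least $1-\delta$, all $\theta\in\Theta_\gamma$ satisfy

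$$
\Delta(\theta)\le R_{\mathrm{emp},n}(\theta)-R_{\mathrm{emp},n}(\theta^*)+C\left(\ell\rho+\sqrt{W\Delta(\theta)}+W\right).
$$

Use $C\sqrt{W\Delta}\le\Delta/2+C^2W/2$, rearrange, and add Lemma 4.1(a). This proves Eq. 7.

For $\gamma=\rho/2$, the quantity $J^4\rho=\rho\log_2^4(2/\rho)$ is bounded on $(0,1]$, which gives Eq. 8. The claim for $m=2$ follows from $(t/n)\log(en/t)\le2\sqrt{t/n}$. $\square$

Eq. 7 also covers the estimator of [3], for which $m=2$ and $\gamma=2n^{-p}$. Its excess risk is at most $C\ell\rho$ as soon as $n\ge(N+t)(p\log n)^8$.

### 5.3 Lower Bounds

Right-linear grammars suffice for the lower bounds, so these also apply to probabilistic automata.

**Theorem 5.6.** *Let $N\ge30$, $2\le m\le N$ and $\ell\ge20+2\log_mN$. For each statement below there is a right-linear grammar for which it holds, with at most $N$ rules and at most $m$ rules per nonterminal. All distributions $\mathbb P$ have finite support and satisfy $\lambda\le\ell$. Learners may be randomized.*

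*(a) For every unsupervised learner there is a $\mathbb P$ under which, with probability greater than $\delta$,*

$$
\mathcal E(\hat\theta)\ge c\,\ell\left(\sqrt{\frac{N+t}n}+\frac{t\log m}n\right).
$$

*(b) For every supervised learner there is a $\mathbb P$ under which, with probability greater than $\delta$,*

$$
\mathcal E(\hat\theta)\ge c\,\ell\,\frac{N+t\log m}{n}.
$$

*(c) In both settings there is a $\mathbb P$ such that, for all $0<\gamma\le1/2$,*

$$
\mathbb E\sup_{\theta\in\Theta_\gamma}|R_{\mathrm{emp},n}(\theta)-R(\theta)|\ge c\,\ell\log(1/\gamma)\sqrt{N/n}.
$$

Some condition relating $\ell$ to $\log_mN$ is needed, since derivations of length at most $\ell$ can reach at most $2m^\ell$ rules.

We first describe the grammars. Let $M=\lfloor N/30\rfloor$ and $T=\lfloor\ell/16\rfloor$. Take a tree with $M$ leaves and depth at most $\lceil\log_mM\rceil$, whose internal nodes have between $2$ and $m$ children. Its root is the start symbol. Each internal node is a nonterminal that emits the index of a child and moves to that child. This uses fewer than $2M$ rules.

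Each leaf is the nonterminal $X$ of a separate copy of a small grammar. That grammar has the rules $X\to\mathtt aY\mid\mathtt b$, together with one of the following sets.

- **Coin:** $Y\to0X\mid1X$.
- **Mixture:** $Y\to\mathtt aA_{1,1}\mid\mathtt aA_{2,1}$, and $A_{s,i}\to0A_{s,i+1}\mid1A_{s,i+1}$ for $s\in\{1,2\}$ and $1\le i\le6$, where $A_{s,7}=X$.

There are at most $30M$ rules in all. A *block* is a string emitted between $Y$ and the next visit to $X$. Let $Q_k$ be the distribution of blocks in copy $k$. Apart from the initial $\mathtt a$, the mixture grammar allows $Q_k$ to be any mixture of two product distributions on $\{0,1\}^6$.

Let $x(k,w)$ be the address of leaf $k$ followed by $(\mathtt aw)^T\mathtt b$. Its derivations have length at most $\lceil\log_mM\rceil+8T+1\le\ell$. Its loss is $-T\log Q_k(w)$, plus a term that depends only on $k$ and on the parameters of the tree and the $X$ rules.

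Suppose that $\mathbb P$ draws $k$ uniformly, draws $w$ from a distribution $\pi_k$, and outputs $x(k,w)$. The groups of parameters can be optimized separately, so

$$
\mathcal E(\theta)\ge\frac TM\sum_{k=1}^M\mathcal E_{\pi_k}(Q_k). \tag{11}
$$

Here $\mathcal E_\pi(Q)$ is $\mathbb E_\pi[-\log Q]$ minus its minimum over the block distributions available to one copy.

It is known that non-convex classes can force slow rates [7]. The next lemma exhibits this effect in a grammar of constant size.

**Lemma 5.7.** *For $0<\eta\le1/2$ there are block distributions $\pi_+,\pi_-$ with $\mathrm{KL}(\pi_+\|\pi_-)\le3\eta^2$ such that every available $Q$ satisfies*

$$
\mathcal E_{\pi_+}(Q)+\mathcal E_{\pi_-}(Q)\ge\kappa.
$$

*Here $\kappa=\eta^2$ for the coin and $\kappa=\eta/6$ for the mixture.*

*Proof.* For the coin, take $\pi_\pm(1)=(1\pm\eta)/2$. The divergence is $\eta\log\frac{1+\eta}{1-\eta}\le3\eta^2$, and Pinsker's inequality gives the claim.

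For the mixture, let $w_1=110000$, $w_2=001100$ and $w_3=000011$. Let $\pi_\pm$ give them probabilities $\frac13(1\pm\eta,\,1\mp\eta,\,1)$. The divergence is two thirds of that for the coin.

Any two of these words differ in four positions. Under a product distribution, their probabilities therefore have product at most $4^{-4}$. So each of the two components gives probability above $1/16$ to at most one word, and every mixture has $\min_iQ(w_i)\le1/16$.

Let $Q^+$ minimize $\mathcal L(Q)=-\frac13\sum_i\log Q(w_i)$. One available mixture puts weight $1/3$ on $w_1$ and weight $2/3$ on the uniform distribution over words starting with $00$. It has $\prod_iQ(w_i)=12^{-3}$, so $\max_iQ^+(w_i)\ge1/12$.

Permuting the three pairs of positions, we may assume that $Q^+(w_1)\ge1/12$ and $Q^+(w_2)\le1/16$. Obtain $Q^-$ from $Q^+$ by swapping the first two pairs. Then

$$
\mathbb E_{\pi_\pm}[-\log Q^\pm]\le\mathcal L(Q^+)-\frac\eta3\log\frac43.
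$$

For any $Q$, the risks under $\pi_+$ and $\pi_-$ sum to $2\mathcal L(Q)\ge2\mathcal L(Q^+)$. The two excess risks therefore sum to at least $\frac{2\eta}3\log\frac43\ge\eta/6$. $\square$

*Proof of Theorem 5.6.* *The terms in $N+t$.* We use Assouad's argument and a two-point argument [14]. Put $\eta^2=\max(M,t)/(12n)$. For $\sigma\in\{+,-\}^M$, let $\mathbb P_\sigma$ use $\pi_k=\pi_{\sigma_k}$.

Given the learner's output, let $\hat\sigma_k$ be the sign that minimizes $\mathcal E_{\pi_\pm}(Q_k)$. Let $\phi$ be the fraction of indices with $\hat\sigma_k\ne\sigma_k$. By Eq. 11 and Lemma 5.7, $\mathcal E(\hat\theta)\ge T\kappa\phi/2$.

Suppose first that $M\ge t$. Sign vectors that differ in one coordinate give sample distributions with divergence at most $3n\eta^2/M=1/4$, and hence total variation distance at most $1/2$. For uniform $\sigma$, each sign is then wrong with probability at least $1/4$, so $\mathbb E\phi\ge1/4$. Since $\phi\le1$, some $\sigma$ has $\mathbb P_\sigma(\phi\ge1/8)\ge1/7>\delta$.

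Suppose next that $M<t$. The two constant sign vectors give sample distributions with divergence at most $t/4$. The Bretagnolle–Huber inequality [14] says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Apply it to the majority of the $\hat\sigma_k$. Under one of the two vectors, $\phi\ge1/2$ with probability at least $\frac14e^{-t/4}>\delta$.

In either case, $\mathcal E(\hat\theta)\ge T\kappa/16$ with probability greater than $\delta$. For the mixture this is at least $c\ell\rho$. For the coin it is at least $c\ell\rho^2$. The coin grammar is unambiguous, so its bound holds with supervision.

*The term in $t\log m$.* We adapt the missing-mass construction of [12, Lemma 1]. Use a single copy, with rules $Y\to iX$ for $1\le i\le m'$, where $m'=\min(m,N-2)$. This grammar is also unambiguous. Put $\tau=t/(4n)$ and $\epsilon_0=T\tau\log(m')/6$.

Suppose that, when the block is always $1$, the learner has $\mathcal E(\hat\theta)<\epsilon_0$ with probability at least $1-\delta\ge6/7$. Otherwise we are done. On that event $1-Q(1)<\epsilon_0/T$, so at least half of the indices $i\ne1$ satisfy

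$$
Q(i)\le\frac{2\epsilon_0}{T(m'-1)}\le\frac{\tau}{3\sqrt{m'}}.
$$

Hence some fixed $i$ satisfies this with probability at least $3/7$, given the constant sample.

Now give block $i$ probability $\tau$ and block $1$ probability $1-\tau$. The same constant sample occurs with probability at least $e^{-t/2}$. So with probability at least $\frac37e^{-t/2}>\delta$,

$$
\mathcal E(\hat\theta)\ge T\,\mathrm{kl}(\tau,Q(i))\ge T\tau\left(\log(3\sqrt{m'})-1\right)\ge\epsilon_0.
$$

Note that $\epsilon_0\ge c\ell t\log m/n$. Choosing the grammar that gives the larger term proves (a) and (b).

*Uniform convergence.* Use the coin grammar with every $\pi_k$ uniform. Let $\theta^\sigma\in\Theta_\gamma$ set $Q_k(1)$ to $1-\gamma/2$ or $\gamma/2$ according to $\sigma_k$, with all other multinomials uniform. All the $\theta^\sigma$ have the same risk. Let $V_k$ be the sample count of $x(k,1)$ minus that of $x(k,0)$. Then

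$$
\max_\sigma\left(R_{\mathrm{emp},n}(\theta^{-\sigma})-R_{\mathrm{emp},n}(\theta^\sigma)\right)=\frac Tn\log\left(\frac{2-\gamma}\gamma\right)\sum_k|V_k|.
$$

The supremum in (c) is at least half of this. We have $\mathbb EV_k^2=n/M$ and $\mathbb EV_k^4\le4(n/M)^2$, so Hölder's inequality gives $\mathbb E|V_k|\ge\frac12\sqrt{n/M}$. This proves (c). $\square$

Theorems 5.5 and 5.6(a) together establish Eq. 1 for $0<\epsilon\le c\ell$ and $\delta\le e^{-2}$, throughout the range of $N$, $m$ and $\ell$ in Theorem 5.6.

For $m=2$, the hard instances satisfy the assumptions of [3] with $\alpha=1$, $r=1/4$, $q=1/2$ and $L=4^\ell$. Eq. 2 then gives a length scale of at most $5\ell$. The order $\ell^2(N+t)/\epsilon^2$ is therefore optimal under those assumptions as well.

## 6 Discussion

Table 1 collects the rates for binary grammars.

| criterion | Cohen and Smith [3], up to logarithms | upper bound here | lower bound here |
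|---|---|---|---|
| uniform convergence over $\mathcal F_n$ | $\sqrt{N^3/n}$ | $\ell\log n\,\sqrt{N/n}$ | same order, in expectation |
| supervised excess risk | $\sqrt{N^3/n}$ | $\ell N/n$ | same order |
| unsupervised excess risk | $\sqrt{N^3/n}$ | $\ell\sqrt{N/n}$ | same order |

Table 1: Error rates under bounded length, for fixed $\delta$ and $p$. The bounds from [3] treat length as a constant, and their unsupervised versions require the derivational condition.

For a lexicalized grammar with vocabulary size $V$ and $N$ of order $V^2$, the sample size estimate of order $V^6\log V$ in [3] becomes $V^2$ at a fixed length scale. The worst-case cost of hiding the derivations is a factor of order $\ell/\epsilon$ in sample size, however many derivations a string has.

The minimizer converges faster than the class as a whole. Theorem 5.6(c) shows that parameters near the boundary make some empirical risks fluctuate by an extra factor of $\log(1/\gamma)$. Proposition 4.2(d) shows that, for a hypothesis of small risk, the fine scales responsible for that factor carry little variance.

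The results have three limits. First, the lower bounds are worst-case over grammars and distributions, and they concern learners that return parameters of the given grammar. They do not exclude faster unsupervised rates for a correctly specified model or for predictors outside the model. Second, the supervised bounds match under bounded length when $t\log N=O(N)$ or $\log m=\Omega(\log N)$. Outside that range, and for unbounded lengths, logarithmic gaps remain. Third, Theorem 5.5 is a statistical statement. It tolerates approximate minimization, but unsupervised likelihood maximization is computationally hard in general [1, 4], as is its Viterbi variant [2].

## 7 Conclusion

We determined, up to absolute constants, the number of strings needed to fit a probabilistic grammar under the log-loss, and showed that empirical risk minimization over a bounded approximation attains it. The upper bound rests on a monotone chain of unnormalized grammars and needs only a tail condition on derivation length. The lower bound already holds for right-linear grammars.

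## References

[1] N. Abe and M. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning*, 9:205–260, 1992.

[2] S. B. Cohen and N. A. Smith. Viterbi training for PCFGs: Hardness results and competitiveness of uniform initialization. In *Proc. of ACL*, 2010.

[3] S. B. Cohen and N. A. Smith. Empirical risk minimization with approximations of probabilistic grammars. In *Proc. of NIPS*, 2010.

[4] S. B. Cohen and N. A. Smith. Empirical risk minimization for probabilistic grammars: Sample complexity and hardness of learning. *Computational Linguistics*, 38(3):479–526, 2012.

[5] S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

[6] S. Dasgupta. The sample complexity of learning fixed-structure Bayesian networks. *Machine Learning*, 29:165–180, 1997.

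[7] W. S. Lee, P. L. Bartlett, and R. C. Williamson. The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory*, 44(5):1974–1980, 1998.

[8] J. Leland and Y. Choi. Statistical guarantees for probabilistic circuit parameter learning. arXiv:2611.35434, 2026.

[9] J. Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.

[10] S. Louati. Minimax conditional distribution estimation under Kullback–Leibler loss. arXiv:2612.31097, 2026.

[11] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4(1), 2003.

[12] J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787, 2025.

[13] C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *Journal of Approximation Theory*, 40:121–128, 1984.

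[14] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] T. Zhang. From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *The Annals of Statistics*, 34(5):2180–2210, 2006.
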